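# Graph-Theoretic Bounds on the Approximate Rank of Belief System Equilibria under Logic Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Nedić, Olshevsky and Uribe showed that, without stubborn agents, the limit of a belief system with logic constraints is determined by one vector from the social network and one from the logic graph, provided both graphs are strongly connected and aperiodic. We determine how far this separation extends to systems with stubborn agents. We ask how many products of an agent vector and a statement vector are needed to reproduce every limiting belief within a fixed error $\epsilon\le 1/4$. Consider $n$ agents, $n$ statements, strongly connected graphs, and between one and $s\le\sqrt n$ stubborn agents. The worst-case number of products is $\Theta(n)$ for arbitrary graphs, $\Theta(s\log^{3/2}n)$ when the social network is undirected, and $\Theta(s\log n)$ when the logic graph is undirected. Here undirected means reversible with polynomially bounded weights, as with equal-neighbor weights. For undirected logic we also find the dependence on the error: it is $\Theta(s\epsilon^{-1}\log n)$ for $(\log n)^{-1/2}\le\epsilon\le1/4$. Known singular value bounds give $O(s\log^2 n)$ in both undirected cases.

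## Introduction

Converse [1] described a belief system as a set of opinions tied together by constraints. In the model of Friedkin, Parsegov, Proskurnikov and Tempo [2, 3], these constraints form a graph on the statements. A second graph carries social influence, and some agents remain attached to their initial opinions.

Nedić, Olshevsky and Uribe [4] studied this model through the Kronecker product of the two graphs, with the aim of treating each factor on its own. For the limiting beliefs, their Theorem 7 achieves this on the closed components of the product. If both graphs are strongly connected and aperiodic and nobody is stubborn, the matrix of limiting beliefs has rank at most one and is determined by the two stationary distributions. If even one agent is stubborn, all current beliefs lie in open components. The limit is then given by absorption probabilities on the whole product graph, and the factors are no longer separated.

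We measure how much separation is still possible by the smallest rank of a matrix that approximates every limiting belief. Rank $r$ means that each agent can be given $r$ ideological coordinates, and each statement $r$ loadings, so that beliefs are inner products. We answer three questions:

1. How many dimensions suffice for an undirected social network?
2. How many dimensions suffice for undirected logic constraints?
3. How many dimensions are necessary?

The limit solves a Stein equation whose constant term has rank at most $s$, the number of stubborn agents. Low-rank approximation of such solutions is well understood in the spectral norm [5, 6]. The closest result is due to Beckermann and Townsend [6, Section 5.1]. They show that a Krylov matrix with Hermitian argument and $T$ columns has an approximation of rank $O(\log T\log(1/\delta))$ with relative spectral error $\delta$. To control every entry by this result, one takes $T$ and $1/\delta$ polynomial in $n$. At fixed accuracy this gives rank $O(s\log^2n)$ when either graph is undirected, which is the best bound we know from earlier work. Entrywise approximate rank is studied in [7, 8]. The general logarithmic bound of [8] has error proportional to the spectral norm, which here can be of order $n$.

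We show that the correct exponents of the logarithm are $3/2$ and $1$, depending on which graph is undirected.

The upper bounds use an entropy estimate in the spirit of the thermodynamic uncertainty relation [9]. Versions of that relation for arbitrary initial states and for first-passage times appear in [10, 11], and entropy increments are used to bound total variation in [12]. The discrete-time bound in [10] deteriorates as the self-weights vanish. We prove a version that needs no self-weights, allows absorption, and can be summed over time scales. For undirected logic we combine it with Kashin's theorem on widths [13, 14].

The lower bounds use trees with concentrated hitting times, a device found in [15, 16]. The limits of such concentration are studied in [16, 17].

## Results

### Belief System with Stubborn Agents

There are $n$ agents and $m$ statements. The row-stochastic matrices $A$ and $C$ hold the weights of the social network $\mathcal G$ and the logic graph $\mathcal T$. The beliefs $X_k\in[0,1]^{n\times m}$ follow

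$$X_{k+1}=\Lambda AX_kC'+(I-\Lambda)X_0,$$

where $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ with $0\le\lambda_i\le1$, and $C'$ is the transpose of $C$. Agent $i$ is *stubborn* if $\lambda_i<1$. Throughout, both graphs are strongly connected and the number of stubborn agents is between $1$ and $s$. Hence $(\Lambda A)^k\to0$, and the beliefs converge to

$$X_\infty=\Lambda AX_\infty C'+(I-\Lambda)X_0=\sum_{t\ge0}(\Lambda A)^t(I-\Lambda)X_0(C')^t. \tag{1}$$

To interpret (1), start a walk at agent $i$. At agent $j$, the walk stops with probability $1-\lambda_j$ and otherwise moves according to $A$. Suppose it stops at agent $J$ after $\tau$ moves, and write $x^j\in[0,1]^m$ for the initial beliefs of agent $j$. Then $J$ is stubborn and

$$X_\infty(i,u)=\mathbb E\big[(C^\tau x^J)(u)\big]. \tag{2}$$

The quantity we study is

$$\operatorname{rank}_\epsilon(X)=\min\{\operatorname{rank}\tilde X:\ |X(i,u)-\tilde X(i,u)|\le\epsilon\text{ for all }i,u\}.$$

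An irreducible stochastic matrix $P$ with stationary distribution $\pi$ is *reversible* if $\pi_uP_{uv}=\pi_vP_{vu}$. In that case put

$$\omega(P)=\min\{\pi_uP_{uv}:P_{uv}>0\}.$$

Every $\pi_u$ is at least $\omega(P)$, so there are at most $1/\omega(P)$ nodes. We call a weighted graph on $n$ nodes *undirected* if its matrix is reversible and $\omega\ge n^{-3}$. This covers equal-neighbor, lazy equal-neighbor and Metropolis weights on every connected undirected graph with $n\ge2$ nodes. Any larger fixed exponent would only change the constants.

The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. Given $\omega\in(0,1]$, we set

$$L=16\lceil\log_2(2/\omega)\rceil,\qquad T=2^L.$$

Let $k_1$ be the least power of two that is at least $64L^{3/2}$; then $k_1<T$. Let $\mathcal K$ be the set of powers of two in $[k_1,T)$, so that $|\mathcal K|\le L$.

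### How Many Dimensions Suffice for an Undirected Social Network?

We first bound how quickly the law of a reversible walk can change. We compare times two steps apart so that bipartite graphs are included.

**Lemma 1.** *Let $Q$ be a nonnegative matrix with row sums at most one. Suppose $\pi_uQ_{uv}=\pi_vQ_{vu}$ for a probability vector $\pi$ with all entries at least $\omega$. Put $\Delta_t=\|Q^t-Q^{t+2}\|_\infty$.*

*(a) We have $\sum_{t<k_1}\Delta_t\lesssim L$.*

*(b) For every node $i$ there are numbers $E_k,B_k\ge0$, $k\in\mathcal K$, with $\sum_kE_k\le L$ and $\sum_kB_k\le2$, such that for all $k\in\mathcal K$ and all $f$ with $\|f\|_\infty\le1$,*

$$k\,\big|((Q^k-Q^{k+2})f)(i)\big|\lesssim\sqrt{E_k\Big[((Q^k+Q^{k+2})f^2)(i)+L/k\Big]}+B_k .$$

*If $Q$ is stochastic, then all $B_k$ are zero.*

*Proof.* Write $\langle f,g\rangle=\sum_u\pi_uf(u)g(u)$ and $\kappa=\mathbf 1-Q\mathbf 1$. Fix $i$ and let $h_t(v)=(Q^t)_{iv}/\pi_v$. Then $h_{t+1}=Qh_t$ and $\langle h_t,f\rangle=(Q^tf)(i)$. Define

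$$\mu_t(u,v)=\pi_uQ_{uv}h_t(u),\qquad \nu_t(u,v)=\pi_uQ_{uv}h_{t+1}(v),\qquad e_t=\sum_{u,v}(\sqrt{\mu_t}-\sqrt{\nu_t})^2.$$

*Step 1: the sum of the $e_t$.* We have $\nu_t>0$ wherever $\mu_t>0$. Also $\sum\nu_t=\langle h_{t+2},\mathbf 1\rangle\le\langle h_{t+1},\mathbf 1\rangle=\sum\mu_t$. The inequality $(\sqrt a-\sqrt b)^2\le a\log(a/b)-a+b$, with $0\log0=0$, gives

$$e_t\le\sum\mu_t\log\frac{\mu_t}{\nu_t}=\langle(1-\kappa)h_t,\log h_t\rangle-\langle h_{t+1},\log h_{t+1}\rangle .$$

Summing over $t$,

$$\sum_{t<T}e_t\le\log\frac1{\pi_i}+\sum_{t<T}\Big\langle\kappa h_t,\log\frac1{h_t}\Big\rangle+\Big\langle h_T,\log\frac1{h_T}\Big\rangle .$$

The weights $\pi_u\kappa(u)h_t(u)$ for $t<T$, together with the weights $\pi_uh_T(u)$, sum to one. By Jensen's inequality, the last two terms add up to at most $\log(T\langle\kappa,\mathbf 1\rangle+1)$. Therefore

$$\sum_{t<T}e_t\le\log\frac{T+1}{\omega}\le L.$$

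For every power of two $k$ with $4\le k\le T$, set

$$E_k=\sum_{k/4\le t<k/2}e_t,\qquad B_k=\sum_{k/4\le t<k/2}\langle h_t+h_{t+1},\kappa\rangle .$$

The ranges of summation are disjoint, so $\sum E_k\le L$ and $\sum B_k\le2$.

*Step 2: one time scale.* Fix such a $k$ and a vector $f$ with $\|f\|_\infty\le1$. Let

$$D=((Q^k-Q^{k+2})f)(i),\qquad f_t=Q^{k-t}f,\qquad g_t(u,v)=f_{t+1}(v)-f_t(u).$$

For $k/4\le t<k/2$ we have $D=\langle h_{t+1},f_{t+1}\rangle-\langle h_{t+2},f_t\rangle$. Reversibility gives

$$\sum\mu_tg_t=\langle h_t,\kappa f_t\rangle,\qquad\sum\nu_tg_t=D-\langle h_{t+1},\kappa f_{t+1}\rangle .$$

Subtracting and applying the Cauchy–Schwarz inequality,

$$|D|\le\Big(2e_t\sum(\mu_t+\nu_t)g_t^2\Big)^{1/2}+\langle h_t+h_{t+1},\kappa\rangle. \tag{3}$$

Expand the squares, use $Qf_t=f_{t-1}$, and discard the nonpositive terms that contain $\kappa$. This yields

$$\sum\mu_tg_t^2\le\langle h_{t+1},f_{t+1}^2\rangle-\langle h_t,f_t^2\rangle,$$

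$$\sum\nu_tg_t^2\le\langle h_{t+2},f_t^2\rangle-\langle h_{t+1},f_{t-1}^2\rangle+\langle h_{t+1},(f_{t+1}-f_{t-1})^2\rangle .$$

The last term is at most $\Delta_{k/2}^2$, because $\Delta_t$ is nonincreasing and $k-t-1\ge k/2$. The other terms telescope. By Jensen's inequality,

$$\langle h_t,f_t^2\rangle\le(Q^kf^2)(i),\qquad\langle h_{t+2},f_t^2\rangle\le(Q^{k+2}f^2)(i).$$

Put $a_k=k\Delta_k$. Summing (3) over $t$ and applying Cauchy–Schwarz again gives

$$\frac k4|D|\le\sqrt{2E_k\Big[((Q^k+Q^{k+2})f^2)(i)+a_{k/2}^2/k\Big]}+B_k. \tag{4}$$

*Step 3: induction over scales.* Maximize (4) over $i$ and $f$. Since $L\ge16$, for $k\ge128L$ we obtain

$$a_k\le8\sqrt L+8+4\sqrt{2L/k}\;a_{k/2}\le10\sqrt L+\tfrac12a_{k/2}.$$

Let $k_0$ be the least power of two that is at least $64L$. Starting from $a_{k_0}\le2k_0$, induction gives

$$a_k\le20\sqrt L+2k_0^2/k\qquad\text{for all powers of two }k\in[k_0,T].$$

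In particular $a_{k/2}\lesssim\sqrt L$ for $k\in\mathcal K$, so (4) proves (b). Finally, summing over the powers of two $k\in[k_0,k_1)$,

$$\sum_{t<k_1}\Delta_t\le2k_0+\sum_ka_k\lesssim L+\sqrt L\log L\lesssim L.$$

This proves (a). ∎

Lemma 1 lets us treat the law of the stopping time in (2) as constant, for each parity, over windows of relative length about $\epsilon/\sqrt L$. There are at most $L$ time scales, which explains the exponent $3/2$.

**Theorem 2.** *Let $A$ be reversible and let $C$ be arbitrary. For $0<\epsilon\le1$,*

$$\operatorname{rank}_\epsilon(X_\infty)\lesssim\frac s\epsilon\,\log^{3/2}\frac2{\omega(A)} .$$

*Proof.* Let $\omega=\omega(A)$. We may assume $\epsilon\ge\omega$, since otherwise $n\le1/\epsilon$. Put

$$Q=\Lambda^{1/2}A\Lambda^{1/2},\qquad R=\Lambda^{1/2}A(I-\Lambda),\qquad Y=\Lambda^{1/2}AX_\infty .$$

The matrix $Q$ satisfies the hypotheses of Lemma 1, and $R$ has rank at most $s$. By (1), $X_\infty=\Lambda^{1/2}YC'+(I-\Lambda)X_0$. Hence $\operatorname{rank}_\epsilon(X_\infty)\le s+\operatorname{rank}_\epsilon(Y)$. Also $Y=QYC'+RX_0$, so

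$$Y=\sum_{t<T}Q^tRX_0(C')^t+Q^TY(C')^T. \tag{5}$$

The entries of $X_0(C')^t$ and $Y(C')^T$ lie in $[0,1]$. By Lemma 8 in Methods, the last term of (5) is entrywise within $\epsilon/2$ of a matrix of rank at most two. We keep the terms with $t<k_1$ exactly, at a cost of rank $sk_1$.

For the remaining terms, fix $i$ and let $q_t$ be row $i$ of $Q^tR$. Since $R\mathbf 1=(I-Q)\Lambda^{1/2}\mathbf 1$, we have $\sum_tQ^tR\mathbf 1\le\mathbf 1$, and thus $\sum_t\|q_t\|_1\le1$. For $k\in\mathcal K$, let

$$V_k=\sum_{k\le t<2k}\|q_t-q_{t+2}\|_1 .$$

Choose sign vectors $\sigma_t$ with $(q_t-q_{t+2})\sigma_t=\|q_t-q_{t+2}\|_1$, and put $f=\sum_{k\le t<2k}Q^{t-k}R\sigma_t$. Then $\|f\|_\infty\le1$ and $V_k=((Q^k-Q^{k+2})f)(i)$. As $f^2\le|f|$,

$$((Q^k+Q^{k+2})f^2)(i)\le\sum_{k\le t<2k}(\|q_t\|_1+\|q_{t+2}\|_1).$$

The right sides sum to at most $2$ over $k\in\mathcal K$, and $\sum_{k\in\mathcal K}L/k\le1$. Lemma 1(b) and Cauchy–Schwarz therefore give

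$$\sum_{k\in\mathcal K}kV_k\lesssim\sqrt L. \tag{6}$$

Let $\eta>0$. In each block $[k,2k)$, split the times of each parity into consecutive runs of $\lceil\eta k\rceil$ times, the last run possibly shorter. This produces at most $1/\eta+2$ runs per block. Within a run that starts at $t_0$, replace $Q^tR$ by $Q^{t_0}R$ in (5). The run then contributes

$$Q^{t_0}RX_0\sum_{t\text{ in the run}}(C')^t,$$

which has rank at most $s$. The total change to any entry in row $i$ is at most $\eta\sum_kkV_k$. By (6), this is at most $\epsilon/2$ when $\eta$ is a small constant times $\epsilon/\sqrt L$.

The resulting approximation of $Y$ has rank at most $sk_1+sL(1/\eta+2)+2\lesssim sL^{3/2}/\epsilon$. ∎

The agent coordinates in this proof depend only on $A$, $\Lambda$ and $\epsilon$. The same coordinates serve for every logic graph, every number of statements and all initial beliefs.

### How Many Dimensions Suffice for Undirected Logic Constraints?

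A walk on an undirected logic graph has a single entropy budget $\sum_kE_k\le L$ for all time scales. Its law can therefore change quickly on only a few scales. These scales depend on the starting statement, so we replace the common partition of time by a subspace from Kashin's theorem.

**Lemma 3.** *Let $C$ be reversible, $\omega=\omega(C)$, $x\in[0,1]^m$ and $0<\epsilon\le1$. There is a subspace of $\mathbb R^m$ of dimension $O(L/\epsilon)$ that is within $\epsilon$ of $C^tx$ in the maximum norm for every $t\ge0$.*

*Proof.* Again we may assume $\epsilon\ge\omega$. We treat three ranges of $t$ and add the resulting subspaces.

*Times $t<k_1$.* For each parity, select the first vector $C^tx$, and then each vector that is more than $\epsilon$ from the one last selected. By Lemma 1(a), only $O(L/\epsilon)$ vectors are selected. We take their span.

*Times $t\ge T$.* Write $C^tx=C^T(C^{t-T}x)$. By Lemma 8, these vectors are within $\epsilon$ of a subspace of dimension at most two.

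*Times $k_1\le t<T$.* Let $\delta_t(u)$ be the $\ell_1$ norm of row $u$ of $C^t-C^{t+2}$. It is nonincreasing in $t$. Lemma 1(b) gives $k\delta_k(u)\lesssim\sqrt{E_k}$, so

$$\sum_{k\in\mathcal K}(k\delta_k(u))^2\lesssim L\qquad\text{for every }u. \tag{7}$$

Fix a parity $\rho\in\{0,1\}$. Divide $[0,1]$ into $|\mathcal K|$ equal intervals, indexed by $k\in\mathcal K$ in increasing order. In interval $k$, place $k/2+1$ equally spaced knots, including both endpoints. Label them $k+\rho,k+\rho+2,\dots,2k+\rho$; the labels agree at shared endpoints.

Let $F_u$ be the piecewise linear function with value $(C^tx)(u)$ at the knot labeled $t$. Its slope $\dot F_u$ on interval $k$ is at most $|\mathcal K|\,k\delta_k(u)$ in absolute value. By (7),

$$\int_0^1\dot F_u^2\le|\mathcal K|\sum_{k\in\mathcal K}(k\delta_k(u))^2\lesssim L^2 .$$

Lemma 9 in Methods now provides functions $\phi_1,\dots,\phi_r$, independent of $u$, with $r\lesssim L/\epsilon$. It also provides coefficients $c_a(u)$ such that $|F_u-\sum_ac_a(u)\phi_a|\le\epsilon$ on $[0,1]$. Evaluating at the knot labeled $t$ shows that $C^tx$ is within $\epsilon$ of the span of $c_1,\dots,c_r\in\mathbb R^m$. ∎

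**Theorem 4.** *Let $C$ be reversible and let $A$ be arbitrary. For $0<\epsilon\le1$,*

$$\operatorname{rank}_\epsilon(X_\infty)\lesssim\frac s\epsilon\,\log\frac2{\omega(C)} .$$

*Proof.* Apply Lemma 3 to the initial beliefs $x^j$ of each stubborn agent and add the subspaces. By (2), every row of $X_\infty$ is a convex combination of the vectors $C^tx^j$. It is therefore within $\epsilon$ of this sum of subspaces. ∎

### How Many Dimensions Are Necessary?

We build undirected graphs on which the position of a random walk measures the elapsed time. In the social network, these graphs fix the delay $\tau$ in (2). In the logic graph, they convert the delay into a prescribed belief.

**Lemma 5.** *Let $b\ge1$ be an integer, $d=10^8b^2$ and $d\le\alpha\le\beta$. There is a connected simple graph with at most $7\beta(36\beta/\alpha)^{d/2}$ nodes, a root, a terminal node $o$, and a function $\psi\ge0$ on its nodes, with the following properties. Let $Z_t$ be the simple random walk from the root, and let $\theta$ be its hitting time of $o$.*

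*(i) $\mathbb E\theta\le2\beta$ and $\mathbb E(\theta-\beta)^2\le(\beta/(100b))^2$.*

*(ii) For each integer $t\in[\alpha,\beta/2]$, with probability at least $0.99$ we have $\theta>t$ and $|\psi(Z_t)-t|\le t/(10b)$.*

*(iii) $\mathbb E\,\psi(Z_{t\wedge\theta})\le t$ for all $t\ge0$.*

We call this graph an *$(\alpha,\beta)$-clock*.

*Proof.* Let $r_0=\lceil\sqrt{d\alpha}\rceil$, so that $r_0\ge d$ and $d\alpha\le r_0^2\le4d\alpha$. For $r\ge0$, put

$$w_r=2^{\lfloor d\log_2(1+r/r_0)\rfloor},\qquad\gamma_r=1+\frac2{w_r}\sum_{j<r}w_j,\qquad\psi_r=\sum_{j<r}\gamma_j .$$

Consider the tree in which the root has one child and each node at depth $r\ge1$ has $w_r/w_{r-1}$ children. Let $\rho\ge1$ be the last depth with $\psi_\rho\le\beta$. Delete all nodes deeper than $\rho$, and join every node at depth $\rho$ to a new node $o$. Set $\psi=\psi_r$ at depth $r$ and $\psi(o)=\psi_\rho+\gamma_{\rho-1}+2$.

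We have $\gamma_0=1$ and

$$w_r(\gamma_r-1)=w_{r-1}(\gamma_{r-1}+1).$$

Together with the choice of $\psi(o)$, this shows that the expected change of $\psi$ is $1$ at every node other than $o$. Thus

$$M_t=\psi(Z_{t\wedge\theta})-t\wedge\theta$$

is a martingale with $M_0=0$. This proves (iii) and gives $\mathbb E\theta=\psi(o)$. The same identity gives $\gamma_\rho\le\gamma_{\rho-1}+2$, so $\psi(o)\ge\psi_{\rho+1}>\beta$.

Next we bound the increments. Use $\frac12(1+r/r_0)^d\le w_r\le(1+r/r_0)^d$ and compare sums with integrals:

$$\gamma_r\le1+\frac{4(r_0+r)}{d+1}\le\frac{5(r_0+r)}d,\qquad\gamma_r\ge\frac{r_0+r}{2(d+1)}\Big(1-(1+r/r_0)^{-d-1}\Big).$$

For $r\ge r_0$, the lower bound is at least $(2r+1)/(16d)$. Hence, for all $r\ge0$,

$$r^2\le r_0^2+16d\psi_r. \tag{8}$$

A step from depth $r\le\rho$ changes $\psi$ by at most $7(r_0+r)/d$. By (8), the square of this quantity is at most

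$$1600(\alpha+\psi_r)/d\le3200\beta/d. \tag{9}$$

This also bounds the conditional variance of the increment of $M$.

For $t\ge\alpha$, the first expression in (9) and (iii) give

$$\mathbb EM_t^2\le1600(\alpha t+t^2)/d\le3200t^2/d.$$

By Chebyshev's inequality, $|M_t|\le t/(10b)$ with probability at least $0.99$. If $\theta\le t\le\beta/2$, then $M_t\ge\beta-t\ge t$. So for $t\le\beta/2$ the event $|M_t|\le t/(10b)$ forces $\theta>t$, which proves (ii).

By (9), $(\psi(o)-\beta)^2\le3200\beta/d$, so $\mathbb E\theta\le2\beta$. Moreover,

$$\operatorname{Var}\theta=\mathbb EM_\theta^2\le(3200\beta/d)\,\mathbb E\theta.$$

Thus $\mathbb E(\theta-\beta)^2\le10^4\beta^2/d$, which proves (i).

Finally, (8) gives $\rho\le5\beta$ and $1+\rho/r_0\le6\sqrt{\beta/\alpha}$. The number of nodes is therefore at most $2+\rho(1+\rho/r_0)^d\le7\beta(36\beta/\alpha)^{d/2}$. ∎

We certify large rank by the standard trace-norm method [18]. Below, $\|\cdot\|_2$ is the spectral norm and $\|\cdot\|_F$ is the Frobenius norm.

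**Lemma 6.** *Let $H$ be a $p\times p$ matrix with entries in $\{0,\pm1\}$, with $q\ge1$ nonzero entries in each row and $\|H\|_2^2\le2q$. Let $W$ be a $p\times p$ submatrix of $2X-\mathbf 1\mathbf 1'$ with $W_{ac}H_{ac}\ge0.96$ whenever $H_{ac}\ne0$. For $0<\epsilon\le1/4$,*

$$\operatorname{rank}_\epsilon(X)+1\ge\frac{p^2q}{10\,(\|W\|_F+2\epsilon p)^2}.$$

*Proof.* An $\epsilon$-approximation of $X$ of rank $r$ gives a $2\epsilon$-approximation $\tilde W$ of $W$ of rank at most $r+1$. Then

$$0.46\,pq\le\sum_{a,c}\tilde W_{ac}H_{ac}\le\|H\|_2\sqrt{r+1}\,\|\tilde W\|_F\le\sqrt{2q(r+1)}\,(\|W\|_F+2\epsilon p).$$

Squaring proves the claim. ∎

**Theorem 7.** *There are absolute constants $c_0>0$ and $n_0$ with the following property. Let $m=n\ge n_0$, $1\le s\le\sqrt n$ and $0<\epsilon\le1/4$. For each case below, there is a belief system with equal-neighbor weights and at most $s$ stubborn agents such that:*

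*(a) both graphs are directed cycles, and $\operatorname{rank}_\epsilon(X_\infty)\ge c_0n$;*

*(b) $\mathcal G$ is undirected, $\mathcal T$ is a directed cycle, and $\operatorname{rank}_\epsilon(X_\infty)\ge c_0s\log^{3/2}n$;*

*(c) both graphs are undirected, and $\operatorname{rank}_\epsilon(X_\infty)\ge c_0s\log n\cdot\min\{1/\epsilon,\sqrt{\log n}\}$.*

*Proof.* In every example the stubborn agents have $\lambda_j=0$. We write their initial beliefs as $x^j=(\mathbf 1+y^j)/2$, where $y^j\in\{0,\pm1\}^n$.

*Part (a).* Index agents and statements by the integers modulo $n$. Agent $i$ listens to agent $i-1$, only agent $0$ is stubborn, and $(Cx)(u)=x(u+1)$. By (2), $X_\infty(i,u)=x^0(i+u)$.

Choose an odd prime $p\in[n/4,n/2]$, and let $\chi$ be the Legendre symbol modulo $p$. Set $y^0(u)=\chi(u)$ for $0\le u<n$. The matrix $H=(\chi(i+u))_{0\le i,u<p}$ is a submatrix of $2X_\infty-\mathbf 1\mathbf 1'$ and satisfies $HH'=pI-\mathbf 1\mathbf 1'$. Lemma 6 with $W=H$ and $q=p-1$ gives $\operatorname{rank}_\epsilon(X_\infty)+1\ge(p-1)/23$.

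*The social network for (b) and (c).* After rounding down, we may assume that $s$ is a power of two. Let $G$ be the largest power of four not exceeding $10^{-10}\log n$. Let $b\le\sqrt G$ be a power of two, to be chosen later. Put

$$d=10^8b^2,\qquad N=bG,\qquad p=sN,$$

$$t_a=2d\,e^{a/b},\qquad I_a=\big[t_ae^{-1/(2b)},\,t_ae^{1/(2b)}\big).$$

The intervals $I_a$ are disjoint, and $I_a$ contains both numbers $t_a(1\pm\frac1{10b})^2$. We have $d\le0.01\log n$, and $t_N\le n^{0.01}$ for large $n$.

Join the stubborn agents $1,\dots,s$ in a path. For each $j\le s$ and $1\le a\le N$, add a $(t_a,t_a)$-clock whose terminal is agent $j$. Call its root agent $(j,a)$. This uses at most $7pt_N6^d\le n$ nodes. Attach the remaining agents as leaves to agent $1$.

Let $\theta_a$ be the hitting time in the $(t_a,t_a)$-clock. By (2),

$$2X_\infty((j,a),u)-1=\mathbb E\big[(C^{\theta_a}y^j)(u)\big]. \tag{10}$$

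By Lemma 5(i) and Chebyshev's inequality,

$$\mathbb P\Big(|\theta_a-t_a|>\frac{t_a}{10b}\Big)\le0.01,\qquad\mathbb P(\theta_a<t_a/2)\le b^{-2}. \tag{11}$$

In each part we choose statements $u_1,\dots,u_p$. We let $W$ be the matrix of the values (10), with rows indexed by $(j,a)$ and columns by the $u_c$.

*Part (b).* Take $b=\sqrt G$, and let $C$ be the directed cycle of part (a). Since $p$ is a power of two, there is a Hadamard matrix $H$ of order $p$. Index its rows by the pairs $(j,a)$. Put $u_c=c\lceil2t_N\rceil$ and set

$$y^j(u_c+t)=H_{(j,a),c}\qquad\text{for all integers }t\in I_a,\ 1\le a\le N,$$

with $y^j=0$ elsewhere. This is well defined because $I_a\subset[0,2t_N)$ and $(p+1)\lceil2t_N\rceil\le n$.

By (10) and (11), $W_{(j,a),c}H_{(j,a),c}\ge0.98$ for every entry. Since $\|W\|_F\le p$, Lemma 6 gives

$$\operatorname{rank}_\epsilon(X_\infty)+1\ge p/23=sG^{3/2}/23 .$$

*Part (c).* Let $b$ be the largest power of two not exceeding $\min\{1/\epsilon,\sqrt G\}$. Divide $\{1,\dots,N\}$ into $b^2$ groups of $g=G/b\ge b$ consecutive indices. Let $H$ be block diagonal, with one Hadamard block of order $q=sg=p/b^2$ for each group. The rows of a block are the pairs $(j,a)$ with $a$ in its group.

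Consider a column $c$ whose group is $\{a_-+1,\dots,a_+\}$. For this column, take two copies, marked $+$ and $-$, of the $(t_{a_-}/2,\,4t_{a_+})$-clock. Since $g/b\ge1$ and $dg/b=10^8G$, each copy has at most

$$28t_N\,(288e^{g/b})^{d/2}\le28t_N\,e^{4dg/b}\le28n^{0.05}$$

nodes. The $2p$ clocks together therefore have fewer than $n$ nodes. Identify all their terminals to one node $o$, and attach the remaining statements as leaves to $o$. This is the logic graph. Let $u_c$ be the root of the $+$ copy for column $c$.

For a node $v\ne o$ in the $\pm$ copy for column $c$, set

$$y^j(v)=\pm H_{(j,a),c}\qquad\text{if }\psi(v)\in I_a,\ 1\le a\le N .$$

Set $y^j=0$ at all other nodes. Exchanging every $+$ copy with its $-$ copy is an automorphism that fixes $o$ and negates $y^j$. Hence $(C^ty^j)(o)=0$ for all $t$. By the strong Markov property,

$$(C^ty^j)(u_c)=\mathbb E\big[y^j(Z_t)\,\mathbf 1_{\{\theta>t\}}\big], \tag{12}$$

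where $Z_t$ and $\theta$ refer to the walk in the $+$ copy. We estimate column $c$ of $W$ in three ranges.

- If $a_-<a\le a_+$, take $\theta_a$ independent of $Z$. By (11) and Lemma 5(ii), with probability at least $0.99^2$ we have $\theta>\theta_a$ and $\psi(Z_{\theta_a})\in I_a$. Thus $W_{(j,a),c}H_{(j,a),c}\ge2(0.99)^2-1\ge0.96$.

- If $a\le a_-$, use that $|y^j|\le\psi/t_{a_-}$ on this copy. By Lemma 5(iii), the absolute value of (12) is at most $t/t_{a_-}$. Thus $|W_{(j,a),c}|\le\mathbb E\theta_a/t_{a_-}\le2e^{-(a_--a)/b}$.

- If $a>a_+$, the absolute value of (12) is at most $\mathbb P(\theta>t)\le8t_{a_+}/t$. By (11), $|W_{(j,a),c}|\le b^{-2}+16e^{-(a-a_+)/b}$.

Each column of $W$ therefore has squared norm at most $s\,(g+O(b)+2Nb^{-4})\lesssim q$. It follows that $\|W\|_F\lesssim\sqrt{pq}=p/b$. Since $\epsilon\le1/b$, Lemma 6 gives

$$\operatorname{rank}_\epsilon(X_\infty)+1\gtrsim qb^2=sbG .$$

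This is the required bound for large $n$. ∎

Table 1 combines Theorems 2, 4 and 7 with the trivial bound $\operatorname{rank}X_\infty\le n$.

| Network of agents | Logic constraints | Worst-case $\operatorname{rank}_\epsilon(X_\infty)$ |
|---|---|---|
| Arbitrary | Arbitrary | $\Theta(n)$ |
| Undirected | Arbitrary | $\Theta(s\log^{3/2}n)$ |
| Arbitrary | Undirected | $\Theta(s\log n)$ |
| Undirected | Undirected | $\Theta(s\log n)$ |

**Table 1. Approximate rank of the limiting beliefs.** Both graphs are strongly connected and have $n$ nodes. There are between $1$ and $s\le\sqrt n$ stubborn agents, and $\epsilon\in(0,1/4]$ is fixed. In the last two rows, the order is $\Theta(s\epsilon^{-1}\log n)$ with absolute constants throughout the range $(\log n)^{-1/2}\le\epsilon\le1/4$.

## Discussion

The product description of the limit in [4] does not extend to stubborn agents on general directed graphs. One stubborn agent on a pair of cycles forces linearly many terms, even at accuracy $1/4$. When either graph is undirected, a polylogarithmic number of terms per stubborn agent suffices at fixed accuracy, and Table 1 gives the exact orders.

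The two graphs play different roles. Undirected logic constraints save a factor of $\sqrt{\log n}$ over an undirected social network. Once the logic is undirected, making the social network undirected gives no further gain in the worst case. Theorem 7(c) also shows that the bound $O(\log n\log(1/\epsilon))$, familiar from relative spectral error, fails for entrywise error.

We have not determined the dependence on $\epsilon$ in the second row of Table 1, or in the last two rows when $\epsilon$ is much smaller than $(\log n)^{-1/2}$. The lower bounds are asymptotic, and we have not optimized their constants. Our results concern the size of a separated description, and they leave open the time needed to compute one.

## Methods

### Large Powers of a Reversible Matrix

**Lemma 8.** *Let $P$ be irreducible and reversible, and let $\omega=\omega(P)$. Let $Q=\Gamma P\Gamma$, where $\Gamma$ is diagonal with entries in $[0,1]$. There is a matrix $\Pi$ of rank at most two with $\|Q^T-\Pi\|_\infty\le\omega/2$.*

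*Proof.* We work in $\ell^2(\pi)$, where $P$ and $Q$ are self-adjoint. Each of $1$ and $-1$ has multiplicity at most one as an eigenvalue of $P$. Let $\phi$ be a real unit eigenvector for any other eigenvalue $\xi$.

Some node $u$ has $|\phi(u)|\ge1$. The indicator of the component of $u$ in the graph of $P^2$ is fixed by $P^2$, so it is orthogonal to $\phi$. That component therefore contains a node $v$ with $|\phi(u)-\phi(v)|\ge1$. Join $u$ to $v$ by a path in that graph with at most $1/\omega$ edges. Each edge $\{y,z\}$ has $\pi_y(P^2)_{yz}\ge\omega^2$. Cauchy–Schwarz along the path gives

$$1-\xi^2=\sum_{\{y,z\}}\pi_y(P^2)_{yz}(\phi(y)-\phi(z))^2\ge\omega^3 .$$

Multiplication by $\Gamma$ does not increase singular values. So all but at most two eigenvalues of $Q$ have modulus at most $(1-\omega^3)^{1/2}$. Let $\Pi$ be the part of $Q^T$ that belongs to the exceptional eigenvalues. Using $\pi_u\ge\omega$ and $T\ge(2/\omega)^{16}$, we get

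$$\|Q^T-\Pi\|_\infty\le\omega^{-1/2}(1-\omega^3)^{T/2}\le\omega/2.\qquad∎$$

### Kashin's Theorem

We use the following theorem of Kashin [13], in the sharp form due to Garnaev and Gluskin [14].

*There is an absolute constant $K$ such that, for all integers $1\le r\le N$, some subspace $U\subset\mathbb R^N$ of dimension at most $r$ satisfies*

$$\min_{y\in U}\|z-y\|_\infty\le K\sqrt{\frac{\log(eN/r)}r}\;\|z\|_2\qquad\text{for all }z\in\mathbb R^N. \tag{13}$$

The next consequence is also due to Kashin. We include its standard derivation for completeness.

**Lemma 9.** *For every integer $l_0\ge0$ there is a space of continuous functions on $[0,1]$, of dimension $O(2^{l_0})$, that approximates every continuous piecewise linear $F$ uniformly within $O(2^{-l_0}\|\dot F\|_{L^2})$.*

*Proof.* Normalize so that $\|\dot F\|_{L^2}\le1$. Expand $F$ as an affine function plus a uniformly convergent series of dyadic hat functions of height one. Level $l$ has $2^l$ hats, whose supports have disjoint interiors. The coefficient of the hat on an interval $I$ is at most $\int_I|\dot F|$ in absolute value. So the coefficient vector of level $l$ has Euclidean norm at most $2^{-l/2}$.

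Keep the affine functions and all levels below $l_0$. At level $l_0+j$, for $0\le j\le2l_0$, apply (13) to the coefficient vector with $r=\lceil2^{l_0-j/2}\rceil$. The uniform error at that level is $O(2^{-l_0-j/4}\sqrt{1+j})$. Discard the levels above $3l_0$, which adds an error of $O(2^{-3l_0/2})$. The dimensions sum to $O(2^{l_0})$ and the errors sum to $O(2^{-l_0})$. ∎
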